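# The Computational Cost of Strategic Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** An institution whose applicants can improve their qualifications should choose its acceptance policy with that improvement in mind. Finding the best policy is NP-hard for arbitrary costs of improvement. For the outcome monotonic costs of Milli, Miller, Dragan and Hardt, only heuristics have been available.

We determine the complexity of this problem. For a finite population with outcome monotonic costs, we give a polynomial-time $(2+1/e+\varepsilon)$-approximation, and we prove that every factor below $2$ is NP-hard. For additive costs, we prove that exact optimization is NP-hard and give a fully polynomial-time approximation scheme.

## 1 Introduction

A published decision rule changes the population it is applied to. A borrower who pays down debt in order to qualify for a loan also becomes more likely to repay it. The lender must therefore decide both whom to accept and how much improvement to ask for.

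Milli, Miller, Dragan and Hardt [1] identified a useful class of costs for strategic behavior. Under an *outcome monotonic* cost, a better outcome is harder to reach, and any outcome is easier to reach from a better starting point. Their key observation is that every deterministic classifier can then be replaced by a threshold on the outcome likelihood. They used it to compare accuracy with social burden when individuals game their features.

Tsirtsis et al. [2] studied an institution that maximizes profit when changes to features are real improvements. Here the best policy may be randomized. They proved that finding it is NP-hard for unrestricted costs, and then turned to outcome monotonic costs. For the additive subclass they gave a dynamic programming heuristic that nearly matches brute-force search in experiments. This leaves a basic question open. Under outcome monotonic costs, can an optimal or provably near-optimal policy be found efficiently? To our knowledge, neither a hardness result nor a constant-factor guarantee was known, even for additive costs.

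In this work, we answer the question. The threshold idea shows that an optimal policy is a mixture of thresholds. We show that logarithmically many thresholds recover a constant fraction of its utility, and that they can be found in polynomial time.

### 1.1 Our Contributions

Write $\mathrm{OPT}$ for the optimal utility and $\mathrm{DET}$ for the best utility of a deterministic policy.

1. For every outcome monotonic cost and fixed $\varepsilon>0$, we compute a policy with utility at least
$$\max\Big\{\mathrm{DET},\ \tfrac12\big((1-\varepsilon)\mathrm{OPT}-\mathrm{DET}/e\big)\Big\}\ \ge\ \frac{1-\varepsilon}{2+1/e}\,\mathrm{OPT}.$$
The running time is polynomial in the input length and the population size (Theorem 3.1).
2. We prove that the coefficient $\frac12$ is optimal. It is NP-hard to obtain $(\frac12+\varepsilon)\mathrm{OPT}-C\cdot\mathrm{DET}$ for any constant $C$, even for subadditive costs (Theorem 4.1). Unless P = NP, the best approximation ratio thus lies between $2$ and $2+1/e\approx2.37$. We do not determine its exact value.
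3. We settle the additive case. It is NP-hard (Theorem 5.1) and has a fully polynomial-time approximation scheme (Theorem 5.2). The scheme applies to all costs satisfying the likelihood condition of [1].

## 2 Model

**Strategic improvement.** We use the model of [2]. The feature values $1,\dots,m$ have outcome likelihoods $\ell_1<\dots<\ell_m$ and probabilities $p_1,\dots,p_m\ge0$. Write $p(A)=\sum_{i\in A}p_i$. Accepting someone with feature $j$ has *value* $v_j=\ell_j-\gamma$ to the institution, for a given $\gamma\in(0,1)$. All data are rational.

The institution publishes a policy $f:[m]\to[0,1]$ giving the probability of acceptance. Moving from $i$ to $j$ costs $c(i,j)$ and has *payoff* $f(j)-c(i,j)$. The best response $\Delta(i)$ is the largest $j$ with maximum payoff, which is the tie-breaking rule of [2]. We call the maximum payoff $u_i$ the *surplus* of $i$. The institution receives the *reward* $R_i=f(\Delta(i))\,v_{\Delta(i)}$, and its utility is
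$$\mathcal U(f)=\sum_i p_iR_i .$$

An *individual* is a feature $i$ with $p_i>0$. Let $n=\lceil 1/p_{\min}\rceil$, where $p_{\min}$ is the least positive probability. If $p$ is the empirical distribution of a population, then $n$ is at most the size of that population.

**Assumptions on the cost.** We adopt the following definition from [1].

**Definition 2.1 (Outcome monotonic cost).** A cost is outcome monotonic if $c(i,j)=0$ for $j\le i$ and, on the pairs $i\le j$, it is strictly decreasing in $i$ and strictly increasing in $j$. It is *subadditive* if $c(i,k)\le c(i,j)+c(j,k)$ for all $i<j<k$, and *additive* if equality always holds.

All costs below are outcome monotonic. In particular, $u_i$ is non-decreasing in $i$, and $0\le u_i\le f(\Delta(i))$.

**Example 2.1 (Randomization helps; adapted from [2]).** Let $v=(-0.1,\,0.1,\,0.5)$ and $p=(0.8,\,0.2,\,0)$, with $c(i,j)=0.3(j-i)^2$ for $i<j$. The thresholds at $2$ and at $3$ each have utility $0.1$. The policy $(0,\,0.7,\,1)$ moves everyone up one step and has utility $0.156$.

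**Mixtures of thresholds.** Call $f$ *monotone* if it is non-decreasing and vanishes wherever $v_j\le0$. Such a policy is a mixture of threshold classifiers, and $f(j)v_j$ is non-negative and non-decreasing in $j$. The next lemma is the threshold argument of [1], which [2] extended to randomized policies. We also need a bound on bit length.

**Lemma 2.1.** *Some monotone policy of polynomial bit length attains $\mathrm{OPT}$. Some monotone deterministic policy attains $\mathrm{DET}$.*

*Proof.* Given $f$, set it to zero wherever $v_j\le0$. Anyone who chose a feature of positive value keeps that choice. Everyone else had reward at most zero and now has reward at least zero.

Next, replace $f(j)$ by $\max_{k\le j}f(k)$. Since $c(i,\cdot)$ is non-decreasing, no surplus changes and every old best response remains a maximizer. Responses can therefore only move up, and no reward decreases. Both steps preserve determinism.

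Finally, fix the response map $\Delta$ of a monotone policy. Maximize $\sum_i p_if(\Delta(i))v_{\Delta(i)}$ over the monotone $f$ under which each $\Delta(i)$ is a maximizer for $i$. This is a linear program. An optimal vertex has polynomial bit length, and its utility is at least its objective value because ties are broken upward. There are finitely many maps $\Delta$. ∎

An *offer* is a pair $(j,a)$ with $v_j>0$ and $0\le a\le1$. Its *worth* is $av_j$, and its payoff to $i$ is $a-c(i,j)$. A *menu* is a list of offers. We identify it with the monotone policy
$$f(k)=\max\{a:(j,a)\text{ is in the menu and } j\le k\},$$
where an empty maximum is zero.

**Lemma 2.2.** *Suppose an offer has the largest payoff to $i$ in a menu, and this payoff is non-negative. Then $R_i$ is at least the worth of the offer.*

*Proof.* Call the offer $(j,a)$. Each $f(k)-c(i,k)$ is at most zero or at most the payoff of some offer. Hence $j$ is a maximizer for $i$, so $\Delta(i)\ge j$ and $R_i\ge f(j)v_j\ge av_j$. ∎

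## 3 Institutional Utility Versus Running Time

In this section, we give the approximation algorithm. Rounding a policy is delicate, because a small change can send an individual to a much lower feature. To prevent this, we make the policy steeper. There are two ways to do so. Raising the high acceptance probabilities may push them above one. Lowering the low ones may drive away individuals with little surplus.

We first split the population into a group for which raising is safe, a group for which lowering is safe, and a remainder controlled by a single threshold. We then build a short menu for each of the first two groups.

Throughout the section, $f$ is an optimal policy from Lemma 2.1, and $\Delta$, $u_i$ and $R_i$ refer to it. Write $R(A)=\sum_{i\in A}p_iR_i$. We assume that $\mathrm{OPT}>0$ and that $1/\varepsilon\ge2$ is an integer. The symbol $\mathrm{poly}$ denotes a polynomial in the input length. By Lemma 2.1, $\mathrm{OPT}$ and all positive surpluses are at least $2^{-\mathrm{poly}}$. The algorithm can therefore guess any one of them within a constant factor.

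### 3.1 Splitting the Population

Let $J(i)$ be the largest of the responses $\Delta(i')$ over individuals $i'\le i$. Define the set of individuals
$$L=\{i:\ 3u_i\le 1-f(J(i))\}.$$
The left side is non-decreasing in $i$ and the right side is non-increasing. So $L$ is an initial segment of the individuals.

Let $i^*$ be the first individual outside $L$, and put $\sigma=u_{i^*}$ and $j^*=J(i^*)$. Then $1-f(j^*)<3\sigma$. It follows that $f(j^*)\ge\sigma>0$, and hence $v_{j^*}>0$. Divide the remaining individuals into
$$H=\{i\ge i^*:\Delta(i)\ge j^*\},\qquad Y=\{i\ge i^*:\Delta(i)<j^*\}.$$
If $L$ contains every individual, both sets are empty. By construction,
$$u_i\ge\sigma\ \text{ on } H\cup Y,\qquad f(\Delta(i))>1-3\sigma\ \text{ on } H. \tag{1}$$
Finally, let $\alpha=\max_{r\ge0}\ r\cdot p(\{i\in Y:R_i\ge r\})$.

**Lemma 3.1.** $R(Y)\le\alpha+\mathrm{DET}/e$.

*Proof.* If $\alpha=0$, then $R(Y)=0$, so suppose $\alpha>0$. Some individual $i'\le i^*$ chooses $j^*$. Thus $c(i,j^*)\le c(i',j^*)\le1$ for all $i\in Y$. Lemma 2.2, applied to the single offer $(j^*,1)$, gives $\mathrm{DET}\ge v_{j^*}p(Y)$. Rewards in $Y$ are at most $v_{j^*}$, so
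$$R(Y)\le\int_0^{v_{j^*}}\min\Big\{p(Y),\frac\alpha r\Big\}\,dr=\alpha+\alpha\ln\frac{v_{j^*}p(Y)}{\alpha}\le\alpha+\frac{\mathrm{DET}}e .$$
The last step uses $\ln x\le x/e$. ∎

### 3.2 Raising Acceptance Probabilities

For the group $L$, we guess a coarse profile of payoffs. Given this profile, each offer can be chosen independently of the others.

**Lemma 3.2.** *In time $n^{O(1/\varepsilon)}\mathrm{poly}$, one can list menus such that one of them has utility at least $(1-\varepsilon)R(L)$.*

*Proof.* Assume $R(L)>0$. Let $\lambda$ be the last individual of $L$. For $i\in L$, put $Q(i)=p(\{i,\dots,\lambda\})\in[1/n,1]$. Group these individuals into classes according to the integer $z$ with $(1-\varepsilon)^{z+1}<Q(i)\le(1-\varepsilon)^z$. The classes are intervals, and there are at most $k=1+\lfloor\varepsilon^{-1}\ln n\rfloor$ of them. Let $\bar\imath$ be the last member of the class of $i$.

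Let $M(i)$ be the largest reward among individuals $i'\le i$. Scan the last members of the classes in increasing order, and keep those at which $M$ reaches a new positive value. Call them $x_1<\dots<x_h$. Put $x_{h+1}=\lambda$, $M_s=M(x_s)$ and $M_0=0$. Then
$$R(L)\le\sum_{i\in L}p_iM(\bar\imath)=\sum_{s=1}^h(M_s-M_{s-1})\,p(\{i\in L:\bar\imath\ge x_s\})\le\frac1{1-\varepsilon}\sum_{s=1}^h(M_s-M_{s-1})\,Q(x_s).$$
It therefore suffices to find a menu that, for each $t$, collects reward at least $M_t$ from every individual in $[x_t,x_{t+1}]$.

*The profile.* Let $\eta$ be the power of two in $\big(\frac{u_\lambda}{2k+4},\frac{u_\lambda}{k+2}\big]$, or let $\eta=0$ if $u_\lambda=0$. For $1\le s\le h+1$, let $U_s$ be $u_{x_s}$ rounded up to a multiple of $\eta$. Let $U_0=0$, and define
$$W_s=U_{s-1}+U_s+U_{s+1}+(s-1)\eta\qquad(1\le s\le h).$$
This is a non-decreasing sequence of multiples of $\eta$ in $[0,7(k+2)\eta]$. Call an offer $(j,a)$ *$s$-admissible* if
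$$a-c(x_s,j)\ge W_s\qquad\text{and}\qquad a-c(x_{t+1},j)\le W_t\ \text{ for all } s<t\le h. \tag{2}$$

We claim that some $s$-admissible offer has worth at least $M_s$. Choose an individual $y\le x_s$ with $R_y=M_s$. If $s>1$, then $y>x_{s-1}$, because $M_s>M_{s-1}$. So $u_y\ge U_{s-1}-\eta$ in all cases. Set
$$j=\Delta(y),\qquad a=f(j)+U_s+U_{s+1}+s\eta .$$
Since $\lambda\in L$,
$$a\le f(J(\lambda))+2u_\lambda+(k+2)\eta\le f(J(\lambda))+3u_\lambda\le1 .$$
Thus $(j,a)$ is an offer of worth at least $M_s$. The first condition in (2) follows from $f(j)-c(x_s,j)\ge u_y\ge U_{s-1}-\eta$. For $t>s$,
$$a-c(x_{t+1},j)\le U_{t+1}+U_s+U_{s+1}+s\eta\le U_{t+1}+U_{t-1}+U_t+(t-1)\eta=W_t .$$
This proves the claim.

*The algorithm.* Enumerate $\lambda$, $\eta$, the set $\{x_1,\dots,x_h\}$ and the sequence $(W_s)$. There are $2^{O(k)}\mathrm{poly}$ choices. For each $s$, select an $s$-admissible offer of maximum worth, and discard the guess if none exists. This takes polynomial time, since for each $j$ the conditions (2) confine $a$ to an interval.

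Consider the correct guess and an individual $i\in[x_t,x_{t+1}]$. Offer $t$ pays her at least $W_t\ge0$, and every earlier offer pays her at most $W_t$. One of her best offers therefore has index at least $t$, and so has worth at least $M_t$. Lemma 2.2 completes the proof. ∎

### 3.3 Lowering Acceptance Probabilities

For the group $H$, rounding produces a menu with $O(\log n)$ offers. Enumerating their features would take $m^{O(\log n)}$ time. Instead, we guess how much reward each offer should attract, and place the offer as high as that allows. By outcome monotonicity, a higher placement can only make it less tempting to individuals meant for other offers.

**Lemma 3.3.** *In time $(n/\varepsilon)^{O(\varepsilon^{-2}\log(1/\varepsilon))}\mathrm{poly}$, one can list menus such that one of them has utility at least $R(H)+\alpha-4\varepsilon\,\mathrm{OPT}$.*

*Proof.* If $L$ contains every individual, the empty menu suffices. Otherwise, let $V$ be the power of two in $(\mathrm{OPT}/2,\mathrm{OPT}]$. Every individual has $R_i\le n\,\mathrm{OPT}<2nV$. Put
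$$T=\lceil\log_{1+\varepsilon}(2n/\varepsilon)\rceil,\qquad \rho_t=\varepsilon V(1+\varepsilon)^{t-1},\qquad K=8T/\varepsilon,\qquad\kappa=\varepsilon V/K .$$
Let $H'=\{i\in H:R_i\ge\varepsilon V\}$. Each $i\in H'$ has a *grade* $t(i)\in[T]$, defined by $\rho_{t(i)}\le R_i<\rho_{t(i)+1}$. Then
$$\sum_{i\in H'}p_i\rho_{t(i)}\ge(1-\varepsilon)R(H)-\varepsilon V. \tag{3}$$

*A reference menu.* Let $\eta$ be the power of two in $(\frac{\varepsilon\sigma}{2T},\frac{\varepsilon\sigma}T]$. Assign $i\in H'$ to the *cell* $\big(t(i),\lfloor f(\Delta(i))/\eta\rfloor\big)$. Both coordinates are non-decreasing in $\Delta(i)$, so the occupied cells form a chain $(t_1,q_1),\dots,(t_k,q_k)$. By (1), the second coordinate takes at most $3\sigma/\eta+2\le6T/\varepsilon+2$ values. Hence $k\le T+6T/\varepsilon+1\le K$.

For cell $b$, let $j_b$ be the lowest response of its members, and let $a_b=(q_b-T+t_b)\eta$. We say that offer $b$ has grade $t_b$. For every member $i$ of the cell,
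$$f(\Delta(i))-(T-t_b+1)\eta\ \le\ a_b\ \le\ f(j_b)-(T-t_b)\eta. \tag{4}$$
Since $T\eta\le\varepsilon\sigma$ and $f(j_b)\ge\sigma$, we obtain from (1) that
$$a_b\ge(1-\varepsilon)f(j_b),\qquad 1-K\eta\le1-4\sigma\le a_b\le1. \tag{5}$$

If $\alpha>0$, we add a *base offer* of grade $t_0=0$. Let $r$ attain the maximum defining $\alpha$, and let $i_0$ be the first individual of $Y$ with $R_{i_0}\ge r$. Put $j_0=\Delta(i_0)$ and $a_0=c(i_0,j_0)+\beta$, where $\beta$ is the integer power of $1-\varepsilon$ in $\big((1-\varepsilon)^2u_{i_0},(1-\varepsilon)u_{i_0}\big]$. Then
$$(1-\varepsilon)^2f(j_0)\le a_0\le f(j_0)-\varepsilon\sigma .$$
In particular, the right inequality of (4) also holds for $b=0$.

By (4), a member $i$ of cell $b$ gets payoff at least $u_i-(T-t_b+1)\eta\ge0$ from $(j_b,a_b)$. She gets at most this amount from every offer of lower grade.

*Relocating the offers.* Keep $j_0'=j_0$, and define $j'_1,\dots,j'_k$ in order as follows. Let $A_b(j)$ be the set of individuals $i$ such that

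- $a_b-c(i,j)$ is non-negative, and is at least the payoff to $i$ of each offer $(j'_{b'},a_{b'})$ of lower grade; and
- $i\notin A_{b'}(j'_{b'})$ for every $b'<b$ of the same grade.

This set shrinks as $j$ grows. Define
$$N_b=\big\lfloor\rho_{t_b}\,p(A_b(j_b))/\kappa\big\rfloor,\qquad j'_b=\max\{j:\rho_{t_b}\,p(A_b(j))\ge N_b\kappa\}. \tag{6}$$
Then $j_b'\ge j_b$, and
$$\rho_{t_b}\,p\big(A_b(j_b)\setminus A_b(j_b')\big)<\kappa. \tag{7}$$

*Utility.* Consider the menu of all offers $(j'_b,a_b)$. By (5), offer $b\ge1$ has worth at least $(1-\varepsilon)f(j_b)v_{j_b}\ge(1-\varepsilon)\rho_{t_b}$. An individual in $A_b(j_b')$ has a best offer of grade at least $t_b$, with non-negative payoff. By Lemma 2.2, her new reward is at least $(1-\varepsilon)\rho_{t_b}$.

The offers of lower grade have only moved up, so their payoffs have only fallen. Each member of cell $b$ therefore satisfies the first condition defining $A_b(j_b)$. So she lies in $A_b(j_b)$, or in some earlier $A_{b'}(j'_{b'})$ of her own grade. By (3), (7) and $k\kappa\le\varepsilon V$, the new menu collects from $H$ at least
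$$(1-\varepsilon)\big((1-\varepsilon)R(H)-2\varepsilon V\big).$$

Suppose $\alpha>0$. Every $i\in Y$ with $R_i\ge r$ satisfies $i\ge i_0$, and so gets positive payoff from the base offer. Every offer has worth at least $(1-\varepsilon)^2r$, because $j_b\ge j^*>j_0$ for $b\ge1$. The menu thus collects at least $(1-\varepsilon)^2\alpha$ from $Y$. All other rewards are non-negative. Since $R(H)+\alpha\le\mathrm{OPT}$, the total is at least $R(H)+\alpha-4\varepsilon\,\mathrm{OPT}$.

*The algorithm.* The second formula in (6) recovers the menu from $V$, $\eta$, the base offer, and the sequences $(t_b)$, $(a_b)$ and $(N_b)$. It does not use $j_1,\dots,j_k$. We enumerate these data and discard guesses that do not give a menu.

There are $\mathrm{poly}/\varepsilon$ choices for $V$, $\eta$ and the base offer. The sequences $(t_b)_{b\ge1}$ and $(a_b)_{b\ge1}$ are non-decreasing, so by (5) they have $2^{O(K)}$ possibilities.

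It remains to count the sequences $(N_b)$. An individual lies in at most one set $A_b(j_b')$ per grade. If $t$ is the highest such grade, then $\sum_{t'\le t}\rho_{t'}\le\frac{1+\varepsilon}\varepsilon\rho_t$, while her new reward is at least $(1-\varepsilon)\rho_t$. The new menu has utility at most $\mathrm{OPT}$, so
$$\kappa\sum_bN_b\le\sum_b\rho_{t_b}\,p(A_b(j_b'))\le\frac{1+\varepsilon}{\varepsilon(1-\varepsilon)}\mathrm{OPT}\le\frac{6V}\varepsilon .$$
Hence $\sum_bN_b\le6K/\varepsilon^2$, which leaves $2^{O(K\log(1/\varepsilon))}$ sequences. The time bound follows from $K=O(\varepsilon^{-2}\log(n/\varepsilon))$. ∎

### 3.4 General Guarantee

**Theorem 3.1.** *For any outcome monotonic cost, one can compute in time $(n/\varepsilon)^{O(\varepsilon^{-2}\log(1/\varepsilon))}\mathrm{poly}$ a policy $\hat f$ with*
$$\mathcal U(\hat f)\ge\max\Big\{\mathrm{DET},\ \tfrac12\big((1-\varepsilon)\mathrm{OPT}-\mathrm{DET}/e\big)\Big\}\ge\frac{1-\varepsilon}{2+1/e}\,\mathrm{OPT}.$$
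*The policy is a mixture of $O(\varepsilon^{-2}\log(n/\varepsilon))$ thresholds.*

*Proof.* Return the best policy among the monotone deterministic policies and the menus of Lemmas 3.2 and 3.3. Then $\mathcal U(\hat f)\ge\mathrm{DET}$. By Lemma 3.1,
$$\mathrm{OPT}\le R(L)+\big(R(H)+\alpha\big)+\mathrm{DET}/e\le2\,\mathcal U(\hat f)+5\varepsilon\,\mathrm{OPT}+\mathrm{DET}/e .$$
Replacing $\varepsilon$ by $\varepsilon/5$ gives the first inequality. The second follows by averaging the two terms of the maximum with weights in the ratio $1/e:2$. ∎

As a corollary, arbitrarily small probabilities can be handled at the price of an additive error.

**Corollary 3.1.** *For fixed $\varepsilon$ and any distribution $p$, utility $\frac{1-\varepsilon}{2+1/e}\mathrm{OPT}-\delta$ can be obtained in time polynomial in the input length and $1/\delta$.*

*Proof.* Set the probabilities below $\delta/m$ to zero. This lowers the utility of each monotone policy by an amount in $[0,\delta]$. Renormalize and apply Theorem 3.1. ∎

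## 4 Limits to Approximation

The algorithm loses a factor of two by choosing between two groups. In this section, we show that this loss is unavoidable. We build a population in which serving the lower half gives the upper half an outside option. With that option present, serving more than a small part of the upper half is NP-hard.

We start from the following form of a theorem of Feldman, Gopalan, Khot and Ponnuswami [3]. The short translation is deferred to the appendix.

**Lemma 4.1.** *Let $\mathcal P$ and $\mathcal N$ be non-empty lists of subsets of $[d]$. For $S\subseteq[d]$, let $\pi(S)$ and $\nu(S)$ be the fractions of the sets in $\mathcal P$ and in $\mathcal N$ that meet $S$. For every constant $\xi\in(0,1)$, it is NP-hard to distinguish the following cases.*

- *Yes: some $S$ has $\pi(S)\ge1-\xi$ and $\nu(S)\le\xi$.*
- *No: every $S$ has $\pi(S)\le\nu(S)+\xi$.*

**Theorem 4.1.** *For every integer $T\ge4$ there is a constant $\omega>0$ such that it is NP-hard to distinguish $\mathrm{OPT}\ge(2T-6)\omega$ from $\mathrm{OPT}\le(T+5)\omega$. This holds for instances with subadditive outcome monotonic costs, polynomially bounded $n$, and $\mathrm{DET}\le2\omega$.*

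*Proof.* Apply Lemma 4.1 with $\xi=1/T^2$.

*Features.* Each feature is an *applicant* or a *target*, and has a level in $[2T]$. Levels $t\le T$ are *low* and the others are *high*.

- A low level $t$ has one applicant and one target $(t,1)$.
- A high level $t$ has targets $(t,1),\dots,(t,d)$. It has one applicant for each tuple $(N_{T+1},\dots,N_{t-1},P_t)$ with $N_s\in\mathcal N$ and $P_t\in\mathcal P$.

Number the applicants first, by level, and then the targets, lexicographically.

Let $Z=\sum_{t=1}^{2T}T^{-t}$. The applicants of level $t$ share probability $T^{-t}/Z$ equally, and targets have probability zero. Since $T$ is constant, $m$ and $n$ are polynomially bounded.

Take $\gamma=1/2$. Give the applicants increasing values in $(-\frac12,0)$. Give the targets of level $t$ increasing values in $[(1-1/T)\bar v_t,\bar v_t]$, where $\bar v_t=T^{t-2T}/2$. The product $\omega=\bar v_tT^{-t}/Z$ does not depend on $t$.

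*Costs.* Put $D_t=(100d)^{2T-t}$ and $g(t,k)=10(d+1-k)D_t$, so that
$$10D_t\le g(t,k)\le D_{t-1}/10 .$$
For an applicant $i$ of level $t$ and a target $j=(s,k)$ with $s\le t$, let
$$b(i,j)=\begin{cases}-D_s&\text{if } T<s=t\text{ and }k\notin P_t,\\ +D_s&\text{if } T<s<t\text{ and }k\in N_s,\\ 0&\text{otherwise.}\end{cases}$$
Let $z_i=i/(10T)\le1/10$ for low applicants, and $z_i=3D_1i$ for high ones. For an applicant $i$ and a target $j$, define
$$w(i,j)=\begin{cases}g(j)+z_i+b(i,j)&\text{if the level of } j \text{ is at most that of } i,\\ i-j&\text{otherwise.}\end{cases}$$
The first expression is positive and the second is negative.

From a target of level $s$ to the next target, $g$ falls by at least $9D_s$, while $b$ changes by at most $2D_s$. So $w$ is strictly decreasing in $j$. It is also strictly increasing in $i$: we have $b=0$ for low applicants, and all later increments of $z_i$ exceed $2D_1$.

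Let $\zeta=1/(T\max|w|)$, and set $c(i,j)=1-\zeta w(i,j)\in[\frac34,\frac54]$. For two applicants or two targets $i<j$, set $c(i,j)=\frac58+\frac{j-i}{8m}<\frac34$. This cost is outcome monotonic. It is subadditive because all upward costs lie in $[\frac58,\frac54]$.

*Responses.* A target above an applicant's level costs her more than $1$, so she never chooses it. A threshold at a target of level $t$ therefore attracts only applicants of level at least $t$, and they move exactly to the threshold. Lemma 2.1 then gives $\mathrm{DET}\le\omega(1+1/T+\cdots)\le2\omega$.

For any policy, write $f(j)=1-\zeta(g(j)+\mu_j)$ on the targets, so that $\mu_j\ge-g(j)$. In units of $\zeta$, the payoff to applicant $i$ from a target $j$ at or below her level is
$$z_i+b(i,j)-\mu_j. \tag{8}$$
Call an applicant *served* if she chooses a target of her own level.

*The Yes case.* Set $\mu_j=0$ on the low targets and on the high targets $(t,k)$ with $k\in S$. Set $f=0$ everywhere else. The selected targets have $f\ge1-1/T$, since $\max g\le\max|w|$.

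Every low applicant is served, because ties go upward. A high applicant is likewise served if $S$ meets her $P_t$ and none of her $N_s$. This holds for a fraction at least $1-T\xi=1-1/T$ of each high level. No reward is negative, so
$$\mathrm{OPT}\ge2T(1-1/T)^3\omega\ge(2T-6)\omega .$$

*The No case.* Fix any policy, and let $y_t$ be the served fraction of level $t$. An unserved applicant of level $t$ has reward at most $\bar v_t/T$. Hence $\mathcal U(f)\le(\sum_ty_t+2)\,\omega$, and it suffices to show $\sum_ty_t\le T+3$. This is immediate unless some low applicant and some high applicant are both served, so assume they are.

The served low applicant has non-negative payoff, so her target has $\mu_j\le1/10$. That target is available to every high applicant. By (8):

(a) Every high applicant $i$ has surplus at least $z_i-1/10$, in units of $\zeta$.

Moreover, $b\le0$ at an applicant's own level, and $\mu_j\ge-g(j)$. Hence:

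(b) A served applicant $i$ of level $t$ has surplus at most $z_i+D_{t-1}/10$, in the same units.

Let $t^*>T$ be the highest level with a served applicant. She has $b\ge0$ at all lower levels. So (b) gives $\mu_j\ge-D_s/10$ for every target $j$ of level $s<t^*$.

For $T<s<t^*$, define $S_s=\{k:\mu_{(s,k)}\le1/10\}$. Consider an applicant of level $t$, with $T<t<t^*$, who is served by $(t,k)$.

- If $k\notin P_t$, her surplus is at most $z_i-9D_t/10$, contradicting (a). So $k\in P_t$, and (a) then gives $k\in S_t$.
- If $S_s$ meets her $N_s$ for some $T<s<t$, her surplus is at least $z_i+D_s-1/10$, contradicting (b).

Thus $S_t$ meets $P_t$, and no earlier $S_s$ meets $N_s$. The coordinates of a uniformly random tuple are independent, so
$$y_t\le\pi(S_t)\prod_{T<s<t}\big(1-\nu(S_s)\big)\le\xi+\nu(S_t)\prod_{T<s<t}\big(1-\nu(S_s)\big).$$
Summed over $T<t<t^*$, the last terms telescope to at most $1$. The low levels contribute at most $T$, and level $t^*$ contributes at most $1$. Therefore $\sum_ty_t\le T+2+T\xi\le T+3$. ∎

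**Corollary 4.1.** *Unless P = NP, there are no constants $\varepsilon>0$ and $C\ge0$ for which an algorithm running in time polynomial in the input length and $n$ always obtains utility $(\frac12+\varepsilon)\mathrm{OPT}-C\cdot\mathrm{DET}$.*

*Proof.* For large $T$, we have $(\frac12+\varepsilon)(2T-6)-2C>T+5$. Evaluating the returned policy would distinguish the two cases of Theorem 4.1. ∎

## 5 Additive Costs and the Likelihood Condition

We now turn to additive costs, for which the heuristic of [2] was designed. We first show that no polynomial-time algorithm is exact unless P = NP. We then show that any desired accuracy can be reached efficiently.

### 5.1 Exact Optimization

**Theorem 5.1.** *Finding an optimal policy is NP-hard for additive outcome monotonic costs.*

*Proof.* We reduce from Subset Sum with distinct positive integers, which is NP-complete by the standard reduction from Exact Cover [5]. Scale the numbers to $d_1<\dots<d_K$ with sum $1/2$, and let $s^*\in(0,1/2)$ be the scaled target.

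The features are $o<x_1<y_1<\dots<x_K<y_K$. Place $o$ at $0$, $x_k$ at $2k$, and $y_k$ at $2k+d_k$ on the line. An upward move costs the distance traveled.

Define the positive numbers $A_0=1-s^*+d_1/2$, $A_k=(d_{k+1}-d_k)/2$ for $1\le k<K$, and $A_K=1$. Then
$$\sum_{l<k}A_l=1-s^*+d_k/2\qquad(1\le k\le K). \tag{9}$$
Let $v_o=1$. Let $v_{x_k}$ be twice the preceding value, and let $v_{y_k}=(1+d_k/A_k)v_{x_k}$. Put $p_o=A_0$, $p_{x_k}=A_k/v_{x_k}$ and $p_{y_k}=0$. These numbers have polynomial bit length. Normalizing $p$, and scaling $v$ into $(0,\frac12]$ with $\gamma=\frac12$, multiplies all utilities by a known constant, which we ignore.

For $\chi\in\{0,1\}^K$, put $F_k=1-\sum_{l>k}\chi_ld_l$ and
$$\Phi(\chi)=A_0F_0+\sum_{k=1}^KF_k(A_k+\chi_kd_k).$$
We claim that $\mathrm{OPT}=\max_\chi\Phi(\chi)$. Under a monotone policy, nobody moves down or pays more than $1$. So $o$ stays, and $x_k$ either stays or moves to $y_k$. Let $\chi_k$ indicate this move. A move requires $f(y_k)-f(x_k)\ge d_k$. Therefore $f(o)\le F_0$ and $f(x_k)\le f(y_k)\le F_k$, which gives $\mathcal U(f)\le\Phi(\chi)$. Conversely, the policy with $f(o)=F_0$, $f(x_k)=F_{k-1}$ and $f(y_k)=F_k$ has utility $\Phi(\chi)$.

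Let $s=\sum_k\chi_kd_k$ and $A=\sum_{k=0}^KA_k$. By (9),
$$\Phi(\chi)=A+s-\sum_k\chi_kd_k\Big(1-s^*+\frac{d_k}2\Big)-\sum_{k<l}\chi_k\chi_ld_kd_l=A+\frac{(s^*)^2-(s-s^*)^2}2 .$$
So $\mathrm{OPT}=A+(s^*)^2/2$ exactly when some subset sums to $s^*$. ∎

### 5.2 An Approximation Scheme

**Definition 5.1 (Likelihood condition).** A cost satisfies the likelihood condition if, for all $j<j'$, the difference $c(i,j')-c(i,j)$ is non-increasing in $i$.

This is the discrete form of a condition used in [1] to compare the burdens on two groups. It holds whenever $c(i,j)=\varphi(\max\{z_j-z_i,0\})$ for an increasing sequence $z$ and a convex increasing $\varphi$ with $\varphi(0)=0$. In particular, it holds for all additive costs.

**Theorem 5.2.** *Under the likelihood condition, a policy with utility at least $(1-\varepsilon)\mathrm{OPT}$ can be computed with $O(m^6/\varepsilon)$ arithmetic operations on numbers of polynomial bit length.*

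*Proof.* A *chain* consists of features $i_1<\dots<i_h$ and $j_1<\dots<j_h$ with $v_{j_1}>0$. Put $i_{h+1}=m+1$, and define
$$a_h=1,\qquad a_{s-1}=a_s-\big(c(i_s,j_s)-c(i_s,j_{s-1})\big).$$
The chain is *feasible* if $a_1\ge c(i_1,j_1)$. Its *score* is $\sum_sa_sv_{j_s}\,p([i_s,i_{s+1}))$.

First, the menu of offers $(j_s,a_s)$ of a feasible chain has utility at least its score. By the likelihood condition, each $i\ge i_s$ weakly prefers offer $t$ to offer $t-1$ for all $1<t\le s$. Her payoff from offer $1$ is non-negative. So one of her best offers has index at least $s$, and Lemma 2.2 applies.

Second, if $\mathrm{OPT}>0$, some feasible chain has score at least $\mathrm{OPT}$. Take an optimal monotone $f$. The likelihood condition and upward tie-breaking make $\Delta$ non-decreasing. Thus the features with positive reward form a final segment. Split it into intervals $[i_s,i_{s+1})$ on which the response is a constant $j_s$. Since $i_s$ chooses $j_s$,
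$$f(j_s)-f(j_{s-1})\ge c(i_s,j_s)-c(i_s,j_{s-1}).$$
Downward induction gives $a_s\ge f(j_s)$ for all $s$. In particular, $a_1\ge f(j_1)\ge c(i_1,j_1)$.

It remains to search over chains. If $R_i>0$, the threshold at $\Delta(i)$ collects at least $p_iR_i$. Hence $\mathrm{DET}\le\mathrm{OPT}\le m\,\mathrm{DET}$, and we may assume $\mathrm{DET}>0$. Round each term of the score down to a multiple of $\kappa=\varepsilon\,\mathrm{DET}/m$. This loses at most $\varepsilon\,\mathrm{OPT}$.

Build chains from the top down. The state of a partial chain is its lowest pair $(i_s,j_s)$ together with its rounded score. Discard partial chains with $a_s<0$ or with rounded score above $m\,\mathrm{DET}$, since they have no feasible completion. For each state, keep a partial chain with the largest $a_s$. This is safe, because increasing $a_s$ preserves the feasibility of every completion and lowers none of its terms.

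There are $O(m^4/\varepsilon)$ states, each with $O(m^2)$ extensions. We return the menu of the stored feasible chain with the largest rounded score. ∎

## 6 Related Work

*Strategic classification.* Hardt et al. [6] gave algorithms for separable costs and proved hardness for general metric costs, with accuracy as the objective. Milli et al. [1] introduced the cost class, the threshold argument and the likelihood condition used here. Braverman and Garg [7] studied randomized classifiers under subadditive costs. In these works, changing a feature does not change the outcome.

*Strategic improvement.* The closest work is that of Tsirtsis et al. [2]. The model, the optimality of monotone policies, and structural descriptions of optimal policies for additive and subadditive costs are theirs. The chains of Section 5.2 build on their description of the additive case. Our work adds hardness within these classes and algorithms with guarantees.

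Tsirtsis and Gomez-Rodriguez [8] obtain constant-factor guarantees in a model where each individual is shown one possible change. An offer meant for one person then cannot attract another, whereas that possibility is the main difficulty here. Other work designs scoring rules or target levels that encourage effort [9, 10, 11]. Xiao et al. [12] use dynamic programming under an increasing-differences condition to design a common contract with monetary payments.

*Techniques.* Tilting a rounded menu toward its more profitable entries is a standard device in pricing, usually attributed to Nisan (see [13]). In our setting, the cap on probabilities and the participation constraint block the tilt from opposite sides. The split in Section 3.1 addresses this. Guessing a reward and recovering another parameter from it appears in the recursive greedy method of Chekuri and Pál [14]. The function $\Phi$ in Theorem 5.1 is, up to sign and a constant, a half-product, and the hardness of optimizing half-products is due to Badics and Boros [15]. The rounding in Theorem 5.2 follows Ibarra and Kim [16].

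## 7 Discussion

Outcome monotonicity orders individuals by their total cost of reaching a feature. This is enough for a constant-factor approximation, and it is not enough for any factor below two. The likelihood condition also orders them by marginal cost, and this yields an approximation scheme.

Our results have three limitations. The exact ratio for general outcome monotonic costs remains undetermined within $[2,\,2+1/e]$. When some probabilities are exponentially small, the polynomial-time guarantee for such costs carries the additive error of Corollary 3.1. Finally, like [2], we assume that individuals respond exactly and break ties toward better outcomes.

## References

[1] S. Milli, J. Miller, A. D. Dragan, M. Hardt. The social cost of strategic classification. FAT* 2019.

[2] S. Tsirtsis, B. Tabibian, M. Khajehnejad, A. Singla, B. Schölkopf, M. Gomez-Rodriguez. Optimal decision making under strategic behavior. *Management Science*, doi:10.1287/mnsc.2021.02567. arXiv:1905.09239.

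[3] V. Feldman, P. Gopalan, S. Khot, A. K. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Comput.*, 2009. See also V. Feldman, ECCC TR06-032.

[4] V. Feldman, V. Guruswami, P. Raghavendra, Y. Wu. Agnostic learning of monomials by halfspaces is hard. *SIAM J. Comput.*, 2012.

[5] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[6] M. Hardt, N. Megiddo, C. Papadimitriou, M. Wootters. Strategic classification. ITCS 2016.

[7] M. Braverman, S. Garg. The role of randomness and noise in strategic classification. FORC 2020.

[8] S. Tsirtsis, M. Gomez-Rodriguez. Decisions, counterfactual explanations and strategic behavior. NeurIPS 2020.

[9] J. Kleinberg, M. Raghavan. How do classifiers induce agents to invest effort strategically? EC 2019.

[10] N. Haghtalab, N. Immorlica, B. Lucier, J. Z. Wang. Maximizing welfare with incentive-aware evaluation mechanisms. IJCAI 2020.

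[11] S. Ahmadi, H. Beyhaghi, A. Blum, K. Naggita. Setting fair incentives to maximize improvement. FORC 2023.

[12] S. Xiao, Z. Wang, M. Chen, P. Tang, X. Yang. Optimal common contract with heterogeneous agents. AAAI 2020.

[13] M.-F. Balcan, A. Blum, J. D. Hartline, Y. Mansour. Mechanism design via machine learning. FOCS 2005.

[14] C. Chekuri, M. Pál. A recursive greedy algorithm for walks in directed graphs. FOCS 2005.

[15] T. Badics, E. Boros. Minimization of half-products. *Math. Oper. Res.*, 1998.

[16] O. H. Ibarra, C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM*, 1975.

## Appendix A. Proof of Lemma 4.1

We use the following theorem [3]. For every constant $\delta>0$, given a list of labeled points of the Boolean cube, it is NP-hard to distinguish two cases:

- some conjunction of literals agrees with at least a $1-\delta$ fraction of the labels;
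- every conjunction agrees with at most a $\frac12+\delta$ fraction.

The two constant functions count as conjunctions here. In fact, the second case can be strengthened to cover all halfspaces [4]. By negating the labels, we may replace conjunctions by disjunctions.

Take $\delta=\xi/8$. Let $[d]$ index the literals, and identify each point with the set of literals it satisfies. Let $\mathcal P$ and $\mathcal N$ list the positive and the negative points. The disjunction of a set $S$ of literals accepts exactly the points that meet $S$.

If one label has frequency above $\frac12+\delta$, a constant function rules out the second case, and we output a fixed Yes instance. Otherwise, both labels have frequency at least $\frac12-\delta\ge\frac14$.

In the first case, some $S$ satisfies $(\frac12-\delta)\big(1-\pi(S)+\nu(S)\big)\le\delta$. So $1-\pi(S)$ and $\nu(S)$ are both at most $4\delta\le\xi$.

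In the second case, every $S$ satisfies $(\frac12-\delta)\big(\pi(S)+1-\nu(S)\big)\le\frac12+\delta$. So $\pi(S)-\nu(S)\le8\delta=\xi$. ∎
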